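# Second-Order Reduced-Complexity Estimation for Hidden Markov Models With Distinguishable Superstates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider filtering for an $n$-state hidden Markov model whose chain is nearly completely decomposable, with weak coupling parameter $\epsilon$ and blocks of at most $s$ states. For unstructured finite-state outputs, Dey and Mareels obtained $O(\epsilon)$ approximations at a cost that is quadratic in $n$ when $s$ is bounded. We present an algorithm that uses $O(sn)$ operations at every time instant and has mean error $O(\epsilon^2)$. The bound has a model-dependent constant and is uniform in time after a transient of length $O(\log(1/\epsilon))$. It requires primitive blocks with pairwise distinct output laws, and positive output densities satisfying a moment condition that holds for finite-state and Gaussian outputs. We also prove a lower bound for generic dense coupling and continuous outputs whose likelihood vectors fill an $n$-dimensional set. There, mean error $o(\epsilon^2)$ requires at least $(n-s)^2/2-2n$ operations per instant.

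**Index Terms**—Computational complexity, hidden Markov models, lower bounds, nearly completely decomposable, state estimation.

## I. INTRODUCTION

The optimal filter for a hidden Markov model (HMM) with $n$ states takes about $n^2$ multiplications per observation. Many large chains, such as those modeling queueing networks and computer systems [3], are nearly completely decomposable. Their states fall into $N$ groups, called superstates, and transitions between groups have probability of order $\epsilon$. We ask how accurately, in terms of $\epsilon$, such a chain can be filtered at much less than quadratic cost.

Dey [2] obtained $O(\epsilon^2)$ approximations when the output probabilities depend only on the superstate, and Shue and Dey [4] treated smoothing. Dey and Mareels [1, Theorem 1] allowed any positive output matrix, at the price of an $O(\epsilon)$ error. Their theorem holds after a transient, under irreducibility and further assumptions on the stability of a decoupling transformation. For dense coupling, their recursion takes at least $N^2$ operations per instant, which is quadratic in $n$ for superstates of bounded size. They left a rigorous treatment of continuous-valued outputs open.

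Other reductions come with guarantees of a different kind. Aggregated limit filters are studied in [5] and [6]. Krishnamurthy and Rojas [7] enclose the filter between low-rank filters in the likelihood ratio order. Pruning improbable states is an established device in decoding [8]. The general error bounds for projected or pruned filters [9], [10] divide the one-step error by a mixing rate, which here is at most of order $\epsilon$. For slowly switching chains with distinguishable states, Khasminskii and Zeitouni [11] showed that the optimal state decision errs with probability of order $\epsilon\log(1/\epsilon)$, and Chigansky [12] showed that the rate of forgetting does not vanish with $\epsilon$.

In this paper, we recover the second-order accuracy of [2], in the mean, without its restriction on the outputs. With $s$ the size of the largest superstate, the contributions are

1) a filter with $O(sn)$ operations per instant and mean error $O(\epsilon^2)$ after a logarithmic transient, for both aggregate and full-order estimates (Theorem 1);
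2) an analysis that includes continuous-valued outputs and uses neither the stability assumptions of [1] nor irreducibility of the coupled chain;
3) lower bounds for generic models with sufficiently rich continuous outputs, showing that a full-order filter needs about $(n-s)^2/2$ operations to improve on this order (Theorem 2).

Theorem 1 assumes that the blocks are primitive, that the output densities are positive and satisfy a moment condition, and that the superstates are statistically distinguishable. The last condition is not made in [1], but it holds for almost every output matrix. Proposition 4.1 covers the remaining models of [1] at order $\epsilon$. The mean error is the performance measure used in the simulations of [1]. As there, error constants depend on the model.

The algorithm keeps a list of two likely superstates. Transitions out of the other superstates are deferred, and are evaluated later only if their destination enters the list. Pruning alone gives the bound $O(\epsilon^2\log(1/\epsilon))$, and the later evaluation removes the logarithm.

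Section II gives the model, and Section III collects facts about exact filters. Section IV presents the algorithm and its analysis. Section V contains the lower bounds, and Section VI concludes.

## II. SIGNAL MODEL

Let $\{X_k\}_{k\ge0}$ be a Markov chain on $\{1,\dots,n\}$ with initial distribution $\pi_0$ and transition matrix

$$P=P_0+\epsilon B,\qquad 0<\epsilon\le\epsilon_0. \tag{1}$$

The matrix $P_0$ is block diagonal with $N\ge2$ stochastic blocks. The superstates are $S_1,\dots,S_N$, with sizes $s_a\le s$, and $\sigma(i)$ is the index of the superstate containing $i$.

Given the chain, the observations $Y_1,Y_2,\dots$ are independent, and $Y_k$ has density $c_{X_k}$ with respect to a $\sigma$-finite measure $\nu$. Put $\kappa(y)=\max_i c_i(y)/\min_i c_i(y)$.

*Assumption 2.1:* Each block of $P_0$ is primitive, that is, irreducible and aperiodic.

*Assumption 2.2:* The densities are positive, and for some $\theta_0>0$ we have $\int c_i\kappa^{\theta_0}d\nu<\infty$ for all $i$.

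*Assumption 2.3:* The stationary output processes generated by the $N$ blocks of $P_0$ have pairwise distinct laws.

*Remark 1:* Assumption 2.2 holds for every positive output matrix on a finite alphabet, and for nondegenerate Gaussian outputs. Assumption 2.3 holds whenever the stationary distributions of a single output differ between blocks. On a finite alphabet with at least two symbols, it therefore fails only for a Lebesgue-null set of output matrices.

Throughout, $K\ge1$ and $\rho\in(0,1)$ denote constants that may change between occurrences. They may depend on $P_0$, $B$, $\epsilon_0$ and the densities, but not on $\epsilon$, $\pi_0$ or any time index. We take $\epsilon$ sufficiently small.

With $\beta=1/\epsilon_0$, we have

$$P=(1-\beta\epsilon)P_0+\beta\epsilon(P_0+\epsilon_0B).$$

We may thus generate the chain with a *clock* that rings independently at each instant with probability $\beta\epsilon$. The transition from $X_{k-1}$ to $X_k$ uses $P_0+\epsilon_0B$ if the clock rings at $k$, and $P_0$ otherwise. The superstate can change only at a ring. Let $\mathcal F_t$ be generated by the entire clock sequence and by the states and observations up to time $t$.

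## III. STATE ESTIMATION OF HMMS

Vectors are rows, $e_i$ is the $i$th unit vector, and $|x|$ is the $\ell_1$ norm. We write $\langle x\rangle=x/|x|$, and $\|Q\|$ for the maximum absolute row sum. Inequalities between arrays are entrywise. Let $C_k=\operatorname{diag}(c_i(Y_k))$ and

$$Q_{t,k}=PC_{t+1}\cdots PC_k,\qquad Q^0_{t,k}=P_0C_{t+1}\cdots P_0C_k.$$

The full-order filtered estimate, which is the law of $X_k$ given $Y_1,\dots,Y_k$, satisfies

$$\pi_k=\langle\pi_{k-1}PC_k\rangle=\langle\pi_tQ_{t,k}\rangle. \tag{2}$$

The aggregate estimate is $\zeta_k(a)=\sum_{i\in S_a}\pi_k(i)$. Given $Y_1,\dots,Y_t$, the density of $Y_{t+1},\dots,Y_k$ is $|\pi_tQ_{t,k}|$. A bare integral sign denotes integration over such a stretch of observations with respect to the product of copies of $\nu$. Since $\int C_k=I$, we have $\int\|Q_{t,k}\|\le n$, and likewise for $Q^0_{t,k}$.

Following Atar and Zeitouni [13] (see also [12]), we measure forgetting with exterior products. Put

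$$|x\wedge x'|=\sum_{i<j}|x_ix'_j-x_jx'_i|\le|x||x'|,\qquad \Lambda(Q)=\max_{i<j}|e_iQ\wedge e_jQ|.$$

For nonzero nonnegative vectors, we have the elementary inequalities

$$|\langle x\rangle-\langle x'\rangle|\le\frac{2|x-x'|}{|x|}, \tag{3}$$

$$\frac{|x\wedge x'|}{|x||x'|}\le|\langle x\rangle-\langle x'\rangle|\le\frac{2|x\wedge x'|}{|x||x'|}. \tag{4}$$

Bilinearity gives

$$|xQ\wedge x'Q|\le|x\wedge x'|\Lambda(Q),\qquad \Lambda(QQ')\le\Lambda(Q)\Lambda(Q'),\qquad \Lambda(Q)\le\|Q\|^2. \tag{5}$$

By Assumption 2.1, there are $d$ and $p_*>0$ such that all entries of the diagonal blocks of $P_0^d$ are at least $p_*$. The entries of each diagonal block of $Q^0_{t,t+d}$ then lie within a factor

$$U_t=p_*^{-1}\prod_{v=t+1}^{t+d}\kappa(Y_v) \tag{6}$$

of one another. Assumptions 2.1–2.3 are in force in all the lemmas below.

*Lemma 3.1:* The numbers $\chi_m=\int\Lambda(Q^0_{0,m})^{1/2}$ satisfy $\chi_m\le K\rho^m$.

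*Proof:* By (5), $\chi_{m+m'}\le\chi_m\chi_{m'}$ and $\chi_m\le n$. It therefore suffices to show that $\chi_m\to0$ along multiples of $d$. Let $f_i=|e_iQ^0_{0,m}|$, the output density of the uncoupled chain started at $i$, and let $\Delta_{ij}=|\langle e_iQ^0_{0,m}\rangle-\langle e_jQ^0_{0,m}\rangle|\le2$. By (4),

$$\chi_m\le\sum_{i<j}\int(f_if_j\Delta_{ij})^{1/2}.$$

Suppose first that $\sigma(i)\ne\sigma(j)$. By Assumption 2.3, some cylinder event has different stationary probabilities in the two blocks. By the ergodic theorem, its empirical frequency converges to the respective probability from either starting state. Hence there are events $A_m$ with $\int_{A_m}f_i\to0$ and $\int_{A_m^c}f_j\to0$. The Cauchy–Schwarz inequality gives $\int(f_if_j)^{1/2}\to0$.

Suppose next that $\sigma(i)=\sigma(j)$. The corresponding term is at most $(\int f_i\Delta_{ij})^{1/2}$. By Birkhoff's theorem [14, Ch. 3], a positive matrix whose entries lie within a factor $U$ of one another contracts Hilbert's projective metric by a factor at most $(U-1)/(U+1)$. Choose $\kappa_0$ such that $\kappa(Y)\le\kappa_0$ has probability at least $1/2$ in every state. Conditional independence of the outputs implies that, almost surely, $U_{ld}\le\kappa_0^d/p_*$ for infinitely many $l$. Thus $\Delta_{ij}\to0$ almost surely, and bounded convergence finishes the proof. ∎

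We also run one uncoupled filter in each superstate. Let $q_0^a$ be uniform on $S_a$, and set

$$\gamma_a(k)=|q^a_{k-1}P_0C_k|,\qquad q^a_k=q^a_{k-1}P_0C_k/\gamma_a(k). \tag{7}$$

Note that $\gamma_b(k)/\gamma_a(k)\le\kappa(Y_k)$. Fix $\theta=\min(\theta_0/2,1/4)$. By Assumption 2.2,

$$E[\kappa(Y_{t+1})^{2\theta}\mid\mathcal F_t]\le K. \tag{8}$$

*Lemma 3.2:* There is $\rho_0\in(0,1)$ such that $\chi_m\le K\rho_0^m$ and the following holds. On the event that $\sigma(X_t)=a$ and there is no ring in $(t,t+m]$,

$$E\Big[\prod_{v=t+1}^{t+m}\Big(\frac{\gamma_b(v)}{\gamma_a(v)}\Big)^\theta\,\Big|\,\mathcal F_t\Big]\le K\rho_0^m,\qquad b\ne a.$$

*Proof:* Let $i=X_t$ and $f_j=|e_jQ^0_{t,t+m}|$. The conditional density of the $m$ observations is $f_i$. By (6) and (7),

$$\prod_v\gamma_a(v)\ge\min_{j\in S_a}f_j\ge f_i/U_t,\qquad \prod_v\gamma_b(v)\le\max_{j\in S_b}f_j.$$

(For $m<d$, the bound $f_i/f_j\le U_t$ is immediate.) Put $Z=\max_{j\in S_b}f_j/f_i$. Rows of $Q^0_{t,t+m}$ from different blocks have disjoint supports, so $f_if_j\le\Lambda(Q^0_{t,t+m})$ for $j\in S_b$. With all expectations conditional on $\mathcal F_t$, this gives $EZ^{1/2}\le\chi_m$. The Cauchy–Schwarz and Jensen inequalities and (8) now yield

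$$E(U_tZ)^\theta\le(EU_t^{2\theta})^{1/2}(EZ^{1/2})^{2\theta}\le K\chi_m^{2\theta}.$$

Apply Lemma 3.1. ∎

## IV. $O(\epsilon^2)$ APPROXIMATE REDUCED-COMPLEXITY FILTERS

The algorithm has two parameters,

$$\delta=\epsilon^{3/\theta},\qquad L=\lceil 9\log\epsilon/\log\rho_0\rceil. \tag{9}$$

Thus $\rho_0^L\le\epsilon^9$ and $L=O(\log(1/\epsilon))$. Write $P=D+F$, where $D$ is the block diagonal part of $P$. Let $\Pi^b$ be the diagonal projection onto $S_b$, and let $\bar e=(1/n,\dots,1/n)$.

**Step 1) Form the list.** Run (7). Starting from $V_a(0)=1$, compute

$$V_a(k)=\gamma_a(k)\max\{V_a(k-1),\ \delta\max_bV_b(k-1)\}. \tag{10}$$

These numbers may be rescaled by a common factor. The list $\mathcal L_k$ consists of two superstates with the largest $V_a(k)$, with ties broken by index. Put $\Pi_k=\sum_{b\in\mathcal L_k}\Pi^b$.

**Step 2) Update the estimate.** Divide time into epochs $(r,r+L]$, with $r$ a multiple of $L$. Set $\hat\pi_0=\pi_0$, and begin each epoch with $x_r=\hat\pi_r+\epsilon^2\bar e$. For $t$ in the epoch, let

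$$w_{t,b}=x_{t-1}(I-\Pi_{t-1})F\Pi^b$$

be the flow into $S_b$ from unlisted superstates. It is evaluated only when Step 3 calls for it. Each pair $(t,b)$ is *settled* at most once, at an instant of the same epoch not earlier than $t$. The recursion is

$$x_k=x_{k-1}(D+\Pi_{k-1}F)C_k+\sum_{(t,b)\text{ settled at }k}w_{t,b}C_t\,DC_{t+1}\cdots DC_k. \tag{11}$$

The estimates are $\hat\pi_k=\langle x_k\rangle$ and $\hat\zeta_k(a)=\sum_{i\in S_a}\hat\pi_k(i)$.

**Step 3) Settle deferred flows.** This step supplies the sum in (11). If $b\in\mathcal L_k$, the pair $(k,b)$ is settled at once.

Older pairs are settled by *replays*. Consider a maximal run of consecutive instants of the epoch at which $b$ is listed, and let $\tau$ be its first instant. For $l=0,1,\dots$, replay $l$ occupies the instants from $\tau+2^{l+1}$ to $\tau+2^{l+2}-1$. It starts from the zero vector $z$ on $S_b$ and has two halves.

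- In its first $2^l$ instants, it goes through $t=\tau-2^{l+1}+1,\dots,\tau-2^l$, one index per instant, and sets $z\leftarrow(zD+w_{t,b})C_t$. Indices $t\le r$ are skipped, and $w_{t,b}$ is omitted if $(t,b)$ is already settled.
- In its other $2^l$ instants, it sets $z\leftarrow zDC_t$ for the next $5\cdot2^l-1$ indices. It treats four indices in the first of these instants and five in each later one.

The index $t$ never overtakes the current time, and reaches it at the last instant. At that instant, the pairs included in $z$ are settled, and $z$ is their contribution to (11). If the run ends earlier, the replay is abandoned and settles nothing.

The lists and the settlement times depend only on the observations, and not on the vectors $x_k$.

To describe what (11) computes, consider a path $(i_r,\dots,i_k)$ of states. It has a *deferred jump* $(t,b)$ if $\sigma(i_t)=b\ne\sigma(i_{t-1})$ and $\sigma(i_{t-1})\notin\mathcal L_{t-1}$. Call the path *retained* if each of its deferred jumps $(t,b)$ is settled at some time $u\le k$, with the path staying in $S_b$ throughout $[t,u]$. Let $\hat Q_{r,k}(i,j)$ be the sum of the weights $\prod_{t=r+1}^kP_{i_{t-1}i_t}c_{i_t}(Y_t)$ over retained paths from $i$ to $j$.

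*Lemma 4.1:* Let $r$ be a multiple of $L$, and let $r<k\le r+L$.

(i) We have $x_k=x_r\hat Q_{r,k}$ and $(1-\beta\epsilon)^{k-r}Q^0_{r,k}\le\hat Q_{r,k}\le Q_{r,k}$.

(ii) Let $r<t\le k$. If $b\in\mathcal L_u$ whenever $t+\lfloor(k-t)/5\rfloor\le u\le k$, then $(t,b)$ is settled by time $k$.

*Proof:* For (i), we use induction on $k$ and split the retained paths into two classes.

Suppose a retained path has a deferred jump $(t,b)$ that is settled exactly at $k$. This is its last change of superstate. Its earlier deferred jumps were settled before $t$, since the path had left their superstates by time $t$. So it is a path retained at $t-1$, followed by that jump and a stay in $S_b$. Conversely, every such concatenation is retained. These paths give the sum in (11).

The other retained paths are exactly the paths retained at $k-1$, extended by a step that is not a deferred jump. They give the first term of (11). The inequalities hold because paths that never change superstate are retained, and $D\ge(1-\beta\epsilon)P_0$.

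For (ii), the run of $b$ containing $k$ starts at some $\tau\le t+(k-t)/5$. If $\tau\le t$, the pair is settled at $t$. Otherwise, choose $l$ with $2^l\le\tau-t<2^{l+1}$. Replay $l$ covers $t$ and ends at $\tau+2^{l+2}-1<t+5(\tau-t)\le k$. ∎

The next lemma explains why the list has two entries. A new superstate needs a time of order $\log(1/\epsilon)$ to become the leader in (10), but it reaches second place in a time that does not grow as $\epsilon\to0$. The proof is a union bound over competing paths, as in the analysis of Viterbi decoding [15].

*Lemma 4.2:* Let $L\le t\le t'\le u$, with $g=t'-t\le L+1$ and $j=u-t'\le L$. On the event that there is no ring in $(t-L,t]\cup(t',u]$,

$$\Pr(\sigma(X_u)\notin\mathcal L_u\mid\text{clock})\le K^{g+1}\rho^{j}.$$

If $g=0$, this probability is at most $K\epsilon^2$.

*Proof:* Give a sequence $\omega=(\omega_0,\dots,\omega_u)$ of superstates the score

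$$\delta^{\#\{v:\ \omega_v\ne\omega_{v-1}\}}\prod_{v=1}^u\gamma_{\omega_v}(v).$$

By (10), $V_b(u)$ is the largest score of a sequence ending in $b$.

At the cost of a factor $N^2$, fix $a,b$ and work on the event $\sigma(X_{t-L})=a$, $\sigma(X_{t'})=b$. If $g=0$, only $a=b$ can occur. Define $\omega^*_v=a$ on $(t-L,t]$ and $\omega^*_v=b$ on $(t,u]$. This is the true superstate except possibly in the gap $(t,t']$.

Suppose $b\notin\mathcal L_u$. One of the two listed superstates differs from $a$. Hence some sequence $\omega$ ending outside $\{a,b\}$ scores at least as much as every sequence ending in $b$. Let $v_0$ be the last time in $(t-L,t]$ at which $\omega$ equals $a$, or $v_0=t-L$ if there is none. Let $m$ be the number of switches of $\omega$ in $(v_0,u]$.

Replacing $\omega$ by $\omega^*$ on $(v_0,u]$ produces a sequence that ends in $b$ and has at most

$$m^*=\mathbf 1\{v_0=t-L\}+\mathbf 1\{a\ne b\}$$

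switches in that interval. Comparing the two scores gives

$$\delta^{m-m^*}\prod_{v=v_0+1}^u\frac{\gamma_{\omega_v}(v)}{\gamma_{\omega^*_v}(v)}\ge1. \tag{12}$$

Now fix $v_0$ and $\omega_{v_0},\dots,\omega_u$. Let $h$ count the times in $(v_0,t]\cup(t',u]$ at which $\omega\ne\omega^*$. The set $(v_0,t]\cup(t',u]$ splits into at most $m+2$ intervals on which both sequences are constant. Apply Markov's inequality with exponent $\theta$ and condition successively, using Lemma 3.2 on these intervals and (8) in the gap. The probability of (12), jointly with the chosen values of $a$ and $b$, is at most

$$K^{m+g+2}\epsilon^{3(m-m^*)}\rho_0^{h}.$$

For each $m$, there are at most $(KL)^{m+1}$ choices of $v_0,\omega_{v_0},\dots,\omega_u$. We sum over three cases.

1) If $v_0=t-L$, then $h\ge L$ and $m^*\le2$. By (9), the sum is at most $K^{g+1}L\epsilon^3$.

2) If $v_0>t-L$ and $m>m^*$, then $m^*\le1$, and the sum is at most $K^{g+1}L^3\epsilon^3$.

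3) Suppose $v_0>t-L$ and $m\le m^*$. Since $\omega_{v_0}=a\ne\omega_u$, we have $m=m^*=1$ and $a\ne b$. From $v_0$ on, $\omega$ takes only the values $a$ and $\omega_u$, neither of which is $b$. Thus $h=t-v_0+j$. The switch is at $v_0+1$ if $v_0<t$, and has $g+j$ possible positions if $v_0=t$. The sum is at most $K^{g+1}(1+g+j)\rho_0^j$.

The first two cases contribute at most $K^{g+1}\epsilon^2$, and the third is absent when $g=0$. Finally, (9) and $j\le L$ give $\epsilon^2\le K\rho_0^{2j/9}$. Both claims follow. ∎

*Lemma 4.3:* Let $r\ge2L$ be a multiple of $L$, and let $r<k\le r+L$. The probability that $(X_r,\dots,X_k)$ is not retained is at most $K\epsilon^2$. If Step 3 is omitted, it is at most $K\epsilon^2L$.

*Proof:* We first discard two events. The first is that $W=(r-2L,k]$ contains three or more rings, which has probability at most $(3L\beta\epsilon)^3$. The second is that, for some ring $t\in(r,k]$, there is no ring in $(t-1-L,t-1]$ and yet $\sigma(X_{t-1})\notin\mathcal L_{t-1}$. By Lemma 4.2 with $g=0$, this has probability at most $KL\epsilon^3$.

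Suppose neither event occurs and the true path is not retained. Let $(t,b)$ be a deferred jump that violates the definition. The clock rings at $t$, and also at $t-g$ for some $1\le g\le L$. These are the only rings in $W$, so the chain stays in $S_b$ on $[t,k]$. With $j=k-t$, both of the following events therefore occur:

$$A_1=\{\sigma(X_{t-1})\notin\mathcal L_{t-1}\},\qquad A_2=\{(t,\sigma(X_t))\text{ is not settled by time }k\}.$$

Condition on a clock sequence with exactly these two rings in $W$. Lemma 4.2 with the gap $(t-g-1,t-g]$ gives $\Pr(A_1)\le K\rho^g$.

By Lemma 4.1(ii), $A_2$ implies that $\sigma(X_u)\notin\mathcal L_u$ for some $u\in[t+\lfloor j/5\rfloor,k]$. Apply Lemma 4.2 with the gap $(t-g-1,t]$ and sum over $u$. After adjusting the constants, $\Pr(A_2)\le K^g\rho^j$.

Fix $K$ and $\rho$ valid in both bounds, and choose $\lambda\in(0,1)$ so small that $\rho^{1-\lambda}K^\lambda<1$. Then

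$$\Pr(A_1\cap A_2)\le\Pr(A_1)^{1-\lambda}\Pr(A_2)^\lambda\le K(\rho^{1-\lambda}K^\lambda)^g\rho^{\lambda j},$$

which is summable over $g\ge1$ and $j\ge0$. Two prescribed rings have probability $(\beta\epsilon)^2$, so the first claim follows. Without Step 3, use only the bound on $A_1$, and sum over $g$ and the at most $L$ values of $j$. ∎

We can now state the main result.

**Theorem 1:** *Suppose Assumptions 2.1–2.3 hold. Steps 1–3 use $O(sn)$ arithmetic operations and comparisons at every instant, with an absolute implied constant. They store $O(nL)$ numbers besides the model. There is a model-dependent constant $K$ such that, for all sufficiently small $\epsilon$, every $\pi_0$ and every $k>9L$,*

$$E|\hat\zeta_k-\zeta_k|\le E|\hat\pi_k-\pi_k|\le K\epsilon^2.$$

*If Step 3 is omitted, the same holds with $K\epsilon^2\log(1/\epsilon)$ on the right.*

*Proof:* The first inequality is the triangle inequality. For the second, we follow the algorithm over eight epochs.

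Let $k$ lie in the epoch $(r_7,r_7+L]$. Put $r_i=r_7-(7-i)L$ for $0\le i\le7$, and $r_8=k$. Then $r_0\ge2L$. Write $Q_i=Q_{r_i,r_{i+1}}$ and $\hat Q_i=\hat Q_{r_i,r_{i+1}}$. Let $G=I+\epsilon^2\mathbf 1\bar e$, where $\mathbf 1$ is the column of ones, and set

$$\pi=\pi_{r_0},\qquad\mu=\hat\pi_{r_0}G,\qquad Q=Q_0\cdots Q_7,\qquad\Psi=\hat Q_0G\hat Q_1\cdots G\hat Q_7.$$

By (2) and Lemma 4.1, $\pi_k=\langle\pi Q\rangle$ and $\hat\pi_k=\langle\mu\Psi\rangle$. Below, integrals are over the observations in $(r_0,k]$, and an expectation before an integral is over the earlier ones.

Put $\Delta=|\langle\pi\Psi\rangle-\langle\mu\Psi\rangle|\le2$. The conditional density of the observations is $|\pi Q|$, so (3) gives

$$E|\hat\pi_k-\pi_k|\le4E\int|\pi Q-\pi\Psi|+E\int|\pi\Psi|\,\Delta. \tag{13}$$

*The first term.* Both $Q$ and $\Psi$ lie between $\Psi^-=\hat Q_0\cdots\hat Q_7$ and $\Psi^+=Q_0GQ_1\cdots GQ_7$. We have $\int|\pi\Psi^+|=(1+\epsilon^2)^7$. The quantity $E\int|\pi\Psi^-|$ is the probability that the true path is retained in each of the eight epochs. By Lemma 4.3,

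$$E\int|\pi Q-\pi\Psi|\le E\int\big(|\pi\Psi^+|-|\pi\Psi^-|\big)\le K\epsilon^2.$$

Without Step 3, the bound is $K\epsilon^2L$.

*The second term.* We have $|\mu|\le2$ and $\mu\ge(\epsilon^2/n)\pi$. Using $\Delta\le(2\Delta)^{1/2}$ together with (4) and (5), we obtain

$$|\pi\Psi|\,\Delta\le\Big(8\Lambda(\Psi)\frac{|\pi\Psi|}{|\mu\Psi|}\Big)^{1/2}\le\frac K\epsilon\,\|Q_7\|\prod_{i=0}^6\Lambda(\hat Q_i)^{1/2}. \tag{14}$$

For $i\le6$, let $Q_i^-=(1-\beta\epsilon)^LQ^0_{r_i,r_{i+1}}$. Since $Q_i^-\le\hat Q_i\le Q_i$, bilinearity gives

$$\Lambda(\hat Q_i)^{1/2}\le\Lambda(Q_i^-)^{1/2}+\big(2\|Q_i\|\,\|Q_i-Q_i^-\|\big)^{1/2}.$$

The right side depends only on the observations in $(r_i,r_{i+1}]$. Moreover, $\int\|Q_i-Q_i^-\|\le n\beta\epsilon L$. By the Cauchy–Schwarz inequality, the integral of the right side is at most

$$\chi_L+n(2\beta\epsilon L)^{1/2}\le K(\epsilon L)^{1/2}.$$

The resulting bound on (14) factors over the epochs. The second term of (13) is therefore at most $K\epsilon^{-1}(\epsilon L)^{7/2}=O(\epsilon^2)$.

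*Cost.* We count multiplications and divisions. The other operations are of the same order. Step 1 takes at most $sn+2n+2N+1$, including rescaling. The first term of (11) and the normalization take at most $3sn+2n$. The two immediate settlements take at most $2sn$. At most two replays are active, and each takes at most $\max\{s(n+1),5s(s+1)\}$ per instant. Only the vectors, likelihoods, lists and settlement records of the current epoch need to be kept. ∎

Table I collects the counts for dense coupling. Its last row assumes $n\ge5s+4$.

**TABLE I. Multiplications and divisions per time instant (numerical columns: all blocks of size 5)**

| Filter | Count | $n=200$ | $n=2000$ | Error |
|---|---|---|---|---|
| Exact | about $n^2$ | 40 000 | 4 000 000 | 0 |
| [1], aggregate | at least $N^2$ | 9040 | at least 160 000 | $O(\epsilon)$ |
| Steps 1–2 | at most $4sn+4n+2N+1$ | 4881 | 48 801 | $O(\epsilon^2\log(1/\epsilon))$ in mean |
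| Steps 1–3 | at most $8sn+4n+2N+2s+1$ | 8891 | 88 811 | $O(\epsilon^2)$ in mean |

The entry 9040 comprises the 8960 multiplications and 80 divisions reported in [1]. At that size, the full algorithm needs about as many multiplications as [1], and more additions. For fixed $s$, its cost grows only linearly with $n$.

Some models admitted in [1] fall outside Theorem 1, for example those with two identical superstates. For them, first-order accuracy needs no stability assumption. The following construction uses tabulated matrix products, a device taken from [16].

*Proposition 4.1:* Suppose the outputs take $M$ values, all with positive probability in every state. Assumptions 2.1 and 2.3 are not required. For each integer $m\ge1$, there is a filter with a table of $M^mn^2$ numbers and at most $n^2/m+3sn+O(n)$ multiplications per instant such that, for every $k$ and every observation sequence,

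$$|\hat\pi_k-\pi_k|\le6m\|B\|(\max_y\kappa(y))^{3m}\epsilon.$$

*Proof:* Tabulate $Q_{0,m}$ for all output words of length $m$. Let $t$ be a positive multiple of $m$.

- During $(t,t+m]$, compute $\pi_t$ exactly from $\pi_{t-m}$ and the table, at $\lceil n/m\rceil$ entries per instant.
- During $(t+m,t+2m]$, form $\pi_tQ^0_{t,t+2m}$, at two factors $P_0C_v$ per instant.
- During $(t+2m,t+3m]$, continue at one factor per instant and output $\langle\pi_tQ^0_{t,k}\rangle$.

For $k\le3m$, output $\langle\pi_0Q^0_{0,k}\rangle$. This schedule has the stated cost.

To bound the error, rescale each $C_v$ to have smallest diagonal entry 1. Then $|\pi_tQ_{t,k}|\ge1$, and telescoping gives $\|Q_{t,k}-Q^0_{t,k}\|\le3m\epsilon\|B\|(\max_y\kappa(y))^{3m}$. Apply (3). ∎

With $m=2s^2$, the term $n^2/m$ is at most $N^2/2$. The table then has size $O(n^2)$ when $s$ and $M$ are bounded.

## V. LOWER BOUNDS ON COMPLEXITY

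A *$T$-operation filter* receives the likelihood vector $c(Y_k)=(c_1(Y_k),\dots,c_n(Y_k))$ at time $k$. It performs at most $T$ operations on this vector and on stored reals, and designates $n$ stored numbers as $\hat\pi_k$. An operation is an addition, subtraction, multiplication, division by a nonzero number, or sign test. The choice of operations, operands and outputs depends only on the time and on the outcomes of earlier tests.

Memory and precomputation are unrestricted. The program and the initial memory may depend arbitrarily on the model and on $\epsilon$. The algorithm of Section IV is such a filter, with $T=O(sn)$.

*Assumption 5.1:* All entries of $B$ outside the diagonal blocks are positive. There is a closed cube $\Omega\subset(0,\infty)^n$ of positive volume on which, in every state, the law of $c(Y_k)$ dominates a positive multiple of Lebesgue measure.

For example, let $Y_k$ be $e_{X_k}$ plus standard Gaussian noise in $\mathbb R^n$. With $\nu$ standard Gaussian, $c_i(y)=\exp(y_i-1/2)$. These outputs satisfy Assumptions 2.2 and 2.3 and the output condition of Assumption 5.1.

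**Theorem 2:** *Suppose Assumption 5.1 holds, and fix $T$. The following statements hold simultaneously for all families of $T$-operation filters indexed by $\epsilon$, and all choices of times $k=k(\epsilon)\ge2$.*

*(a) If $2T+4n<(n-s)^2$, then for almost every choice of the off-block entries of $B$,*

$$\liminf_{\epsilon\to0}\epsilon^{-2}E|\hat\pi_k-\pi_k|>0.$$

*(b) If all blocks have size $s$ and $2T+4n<(n-s)(s-1)$, then for almost every $P_0$,*

$$\liminf_{\epsilon\to0}\epsilon^{-1}E|\hat\pi_k-\pi_k|>0.$$

The proof adapts the classical parameter count for computations with preprocessing [17, Ch. 5]. It uses two known facts.

- Semialgebraic maps and closure do not increase the dimension of a semialgebraic set [18, Sec. 2.8].
- For a polynomial $f$ of degree at most $l$ and a set $\Omega'\subset\Omega$ of positive volume, the Brudnyi–Ganzburg inequality [19] gives

$$\sup_\Omega|f|\le(4n\operatorname{vol}\Omega/\operatorname{vol}\Omega')^l\sup_{\Omega'}|f|. \tag{15}$$

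*Proof:* Constants may now also depend on $T$. Suppose $E|\hat\pi_k-\pi_k|\le\eta$, with $\eta>0$. Put $x=c(Y_{k-1})$, $z=c(Y_k)$, $p=\pi_{k-2}P$ and $\Gamma=\operatorname{diag}(p)P$. By (2),

$$\pi_k(j)=z_j(x\Gamma)_j/\ell(x),\qquad\ell(x)=x\Gamma z^{\mathsf T}. \tag{16}$$

*Reduction to one rational map.* Given $Y_1,\dots,Y_{k-2}$, the law of $(x,z)$ dominates a fixed multiple of Lebesgue measure on $\Omega^2$. We can therefore fix these earlier observations and $z\in\Omega$ so that $\int_\Omega|\hat\pi_k-\pi_k|\,dx\le K\eta$.

The computation at times $k-1$ and $k$ has at most $3^{2T}$ branches. By Markov's inequality, there is a set $\Omega'\subset\Omega$ of volume at least $1/K$ on which a single branch is followed and $|\hat\pi_k-\pi_k|\le K\eta$.

On this branch, discard the tests and regard every number not computed from $x$ as a parameter. Each remaining operation has at most one parameter as an operand, and at most $n$ outputs are parameters. Thus $\hat\pi_k$ is given on $\Omega'$ by one of finitely many rational expressions in $x$ and $2T+n$ parameters.

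Multiply output $j$ by $\ell(x)/z_j$, regarding the coefficients of $\ell$ and the numbers $1/z_j$ as $2n$ more parameters. After clearing denominators formally, the result is $f(x)/h(x)$. Here the vector $f$ and the scalar $h$ are polynomials of bounded degree in $x$ and the parameter vector $\vartheta\in\mathbb R^{2T+3n}$, and $h$ does not vanish on $\Omega'$. By (16),

$$|f(x)-h(x)\,x\Gamma|\le K\eta|h(x)|,\qquad x\in\Omega'.$$

*Recovery of $\Gamma$.* Let $\|\cdot\|_2$ be the Euclidean norm of the coefficients of a polynomial in $x$. By (15) and equivalence of norms,

$$\|f-h\,x\Gamma\|_2\le K\eta\|h\|_2.$$

A product of nonzero polynomials is nonzero, so compactness gives $\|h\,xH\|_2\ge\|h\|_2\|H\|/K$ for every $n\times n$ matrix $H$. Whenever $h$ is not the zero polynomial in $x$, the function $H\mapsto\|f-h\,xH\|_2$ therefore has a unique minimizer $\hat\Gamma(\vartheta)$. This minimizer is a semialgebraic function of $\vartheta$. At the actual parameters, the two inequalities give

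$$\|\hat\Gamma(\vartheta)-\Gamma\|\le K\eta. \tag{17}$$

Let $\mathcal Z$ consist of all matrices $\operatorname{diag}(w)\hat\Gamma(\vartheta)$, where $w\in\mathbb R^n$, $\vartheta$ is any parameter vector with $h\not\equiv0$, and the expression is any of the finitely many above. This semialgebraic set depends only on $n$ and $T$, and has dimension at most $2T+4n$.

*Passage to the limit.* Suppose the conclusion of (a) or (b) fails. Along a sequence $\epsilon\to0$, we may then take $\eta=o(\epsilon^2)$ or $\eta=o(\epsilon)$, respectively. Pass to a subsequence on which one fixed superstate $S_a$ has the largest mass under $\pi_{k-2}$.

For $i\notin S_a$, at least half of that distribution lies outside the superstate of $i$. Hence $p_i\ge\epsilon/K$ by Assumption 5.1, and (17) gives

$$\hat\Gamma_{ij}/p_i=P_{ij}+O(\eta/\epsilon),\qquad i\notin S_a.$$

In case (a), it follows that $\hat\Gamma_{ij}/(\epsilon p_i)\to B_{ij}$ whenever $i\notin S_a$ and $\sigma(j)\ne\sigma(i)$. This array has at least $(n-s)^2$ entries, and it lies in the closure of the corresponding coordinate projection of $\mathcal Z$. That closure has dimension at most $2T+4n$, so it is a null set.

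In case (b), $\hat\Gamma_{ij}/p_i\to(P_0)_{ij}$. The same argument applies to the $(n-s)(s-1)$ off-diagonal entries of the blocks other than $a$. A union over the $N$ choices of $a$ completes the proof. ∎

*Remark 2:* Theorem 2 concerns full-order estimates and outputs satisfying Assumption 5.1. It makes no claim about finite alphabets, where large tables can replace arithmetic.

## VI. CONCLUSION

Under Assumptions 2.1–2.3, a nearly completely decomposable HMM can be filtered with $O(sn)$ operations per instant and mean error $O(\epsilon^2)$ after a logarithmic transient. For equal blocks, this is the cost of ignoring the coupling altogether, up to a constant factor. On this class of models, the result gains one order of mean accuracy over [1], replaces quadratic by linear cost for bounded blocks, and includes continuous-valued outputs.

For generic models that also satisfy Assumption 5.1, with $s\le n/2$, the order $\epsilon^2$ cannot be improved at subquadratic cost. For equal blocks of sufficiently large size in such models, the cost $O(sn)$ is optimal as well.

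The error bounds are asymptotic in $\epsilon$ for a fixed model. We have neither optimized their constants nor tested the algorithm numerically. We leave open whether $O(sn)$ operations and modest memory suffice when superstates are indistinguishable.
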